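# Sharp Hölder Exponents of the Solution Mapping of ε-Vector Equilibrium Problems at Almost Every Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the solution set of an ε-vector equilibrium problem on a convex body in $\mathbb R^n$ as a function of the tolerance $\varepsilon\in\mathbb R^m$. If the bifunction is $C$-quasiconcave in its first variable in the sense of Kimura, Liou and Yao, this mapping is Hölder continuous of order $2/(n+1)$ at almost every tolerance. For $n\ge2$, the critical exponent is $2/(n+2)$ for the minimization of two continuous quasiconvex criteria, and it is $1/n$ for bifunctions with two components that are quasiconcave in the first variable. All three exponents are sharp. In each case we also obtain sharp bounds on the Hausdorff dimension of the exceptional tolerances.

**Key words:** *ε-vector equilibrium problem, C-quasiconcavity, Hölder continuity, nested convex sets, Hausdorff dimension*

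**Mathematics Subject Classification:** *49K40, 90C31, 90C29, 52A20, 28A78*

## 1 Introduction

An approximate solution set depends on a tolerance, and one would like it to change little when the tolerance changes little. Kimura, Liou and Yao [11] studied this dependence for vector equilibrium problems. They obtained upper semicontinuity from compactness and continuity, and lower semicontinuity from conditions of quasiconcavity type. To this end they introduced a notion of cone quasiconcavity that differs from the usual one. Their theorems give no modulus of continuity.

Lipschitz and Hölder estimates for approximate solutions are known under convexity or concavity of the data; see [1, 2, 4]. Without such assumptions, a closed-valued semicontinuous mapping between Euclidean spaces is continuous outside a meager set [15, Theorem 5.55], and a closed-valued semialgebraic one is strictly continuous almost everywhere [9]. None of these results gives a rate under quasiconcavity alone.

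Let $K\subset\mathbb R^n$ be nonempty and bounded, let $C\subset\mathbb R^m$ be a closed, solid, pointed convex cone, and let $f:K\times K\to\mathbb R^m$. For $\varepsilon\in\mathbb R^m$, the solution set of the ε-vector equilibrium problem is
$$\Omega(\varepsilon)=\Omega_f(\varepsilon)=\{x\in K: f(x,y)+\varepsilon\notin-\operatorname{int}C\ \text{ for all }y\in K\}.$$
Let $H$ be the Hausdorff distance, with $H(\emptyset,\emptyset)=0$ and $H(\emptyset,A)=\infty$ for $A\ne\emptyset$. The pointwise Hölder exponent of $\Omega$ is
$$\alpha(\varepsilon)=\sup\{\beta>0: H(\Omega(\varepsilon'),\Omega(\varepsilon))=O(\|\varepsilon'-\varepsilon\|^\beta)\text{ as }\varepsilon'\to\varepsilon\},\qquad\sup\emptyset=0.$$

**Example 1.1.** Let $K=[0,1]$, $C=\mathbb R_+$ and $f(x,y)=g(y)-g(x)$, where $g$ is an increasing homeomorphism of $[0,1]$. Then $\Omega(\varepsilon)=[0,g^{-1}(\varepsilon)]$ for $0<\varepsilon<1$. At a prescribed tolerance the modulus of continuity can therefore be arbitrarily bad. By Lebesgue's differentiation theorem, however, $\alpha\ge1$ almost everywhere.

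We ask what replaces Lebesgue's theorem in higher dimensions, and whether the answer depends on the definition of cone quasiconcavity. For $d\ge1$, consider the following properties of $f$, where $\dim$ is Hausdorff dimension.

- **(P$_d$)** $\alpha\ge1/d$ almost everywhere in $\operatorname{int}C$, and $\dim\{\varepsilon\in\operatorname{int}C:\alpha(\varepsilon)\le\beta\}\le m-1+d\beta$ for $0\le\beta\le1/d$.
- **(Q$_d$)** There is a nonempty open $U\subset\operatorname{int}C$ such that $\alpha\le1/d$ on $U$, and $\dim\{\varepsilon\in U:\alpha(\varepsilon)\le\beta\}\ge m-1+d\beta$ for $0\le\beta\le1/d$.

For each of the following classes of problems on convex bodies, we prove that every member satisfies (P$_d$) and that some continuous member satisfies (Q$_d$).

| Class | Exponent $1/d$ |
|---|---|
| $f(\cdot,y)$ is $C$-quasiconcave in the sense of [11] | $2/(n+1)$ |
| $n\ge2$, $C=\mathbb R^2_+$, $f(x,y)=g(y)-g(x)$ with $g_1,g_2$ continuous and quasiconvex | $2/(n+2)$ |
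| $n\ge2$, $C=\mathbb R^2_+$, both components of $f(\cdot,y)$ are quasiconcave | $1/n$ |

The exponent $1/n$ holds for every bifunction, by a packing argument. For $n\geq2$, then, the definition in [11] improves the guaranteed exponent, whereas the usual definition with two components does not.

Several earlier ideas enter the proofs. The mean width inequality of [13, Proposition 3.3] for nested convex bodies would give only the exponent $1/n$. We use parallel bodies instead, as in [10]; their volume serves as a potential in [12]. For two criteria we pair convex regions with their polars, an idea taken from polytope approximation [3]. Nested convex bodies whose successive distances have infinite sum appear in [6]. For typical monotone real functions, which correspond to $d=1$, the dimension formula is due to Buczolich and Nagy [7] and Buczolich and Seuret [8].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $B$ for its closed unit ball. Fix $e\in\operatorname{int}C$, taking $e=(1,1)$ if $C=\mathbb R^2_+$. We give $\mathbb R^m$ the norm $\|\cdot\|$ with unit ball $(e-C)\cap(-e+C)$, and put
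$$\Delta(\varepsilon,r)=H(\Omega(\varepsilon-re),\Omega(\varepsilon+re)).$$

**Definition 2.1** ([11, Definition 2.3]). Let $K$ be convex. A map $F:K\to\mathbb R^m$ is *$C$-quasiconcave* if $\{x\in K:F(x)\notin z-\operatorname{int}C\}$ is convex for every $z\in\mathbb R^m$.

The usual definition requires convexity of the sets $\{x:F(x)\in z+C\}$. For $C=\mathbb R^m_+$ it means that each component is quasiconcave.

**Proposition 2.2.** *Let $f':K\times K\to\mathbb R^m$ and $\|\varepsilon'-\varepsilon\|+\sup\|f'-f\|\le r$. Then*
$$\Omega_f(\varepsilon-re)\subset\Omega_{f'}(\varepsilon')\subset\Omega_f(\varepsilon+re).$$
*Consequently $H(\Omega_{f'}(\varepsilon'),\Omega_f(\varepsilon))\le\Delta(\varepsilon,r)$, and*
$$\Delta(\varepsilon',\rho)\le\Delta(\varepsilon,\rho+\|\varepsilon'-\varepsilon\|)\quad\text{for }\rho>0.\tag{2.1}$$
*Moreover, $\alpha(\varepsilon)=\sup\{\beta>0:\Delta(\varepsilon,r)=O(r^\beta)\text{ as }r\to0\}$.*

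*Proof.* In the order of $C$, the vector $f'(x,y)+\varepsilon'$ lies between $f(x,y)+\varepsilon-re$ and $f(x,y)+\varepsilon+re$. The complement of $-\operatorname{int}C$ is stable under addition of elements of $C$. This gives the inclusions. The other assertions follow from them and the triangle inequality. □

Let $\mathcal H^s$ denote Hausdorff measure.

**Lemma 2.3** (Mass transference, [5, Theorem 2]). *Let $0<s<1$, let $I$ be a nondegenerate compact interval, and let $t_i\in\mathbb R$ and $0<R_i\to0$. Suppose that every $t\in I$ satisfies $|t-t_i|\le R_i^s$ for infinitely many $i$. Then the set of $t\in I$ with $|t-t_i|\le R_i$ for infinitely many $i$ has infinite $\mathcal H^s$-measure.*

The theorem in [5] concerns the whole line. To obtain this local form, add intervals centered outside $I$, with radii tending to zero, whose enlargements cover $\mathbb R\setminus I$ infinitely often.

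**Lemma 2.4** ([14, Theorem 7.7]). *Let $E\subset\mathbb R^m$ and $s\ge0$. If $\mathcal H^s(E\cap\ell)>0$ for every line $\ell$ parallel to $e$ that meets a given nonempty open set, then $\dim E\ge m-1+s$.*

A *$\delta$-chain of length $N$* is a sequence $\varepsilon_0,\dots,\varepsilon_N$ such that $\varepsilon_j-\varepsilon_{j-1}\in C$ and $H(\Omega(\varepsilon_{j-1}),\Omega(\varepsilon_j))>\delta$ for $1\le j\le N$.

**Proposition 2.5.** *Suppose that for each compact $L\subset\operatorname{int}C$ there is $c$ such that, for $0<\delta\le1$, every $\delta$-chain in $L$ has length at most $c\delta^{-d}$. Then* (P$_d$) *holds.*

*Proof.* Use coordinates with respect to a basis $w_1,\dots,w_{m-1},e$ with $\sum\|w_i\|\le1$. Let $L_0\subset\operatorname{int}C$ be compact, let $L\subset\operatorname{int}C$ be a compact neighborhood of $L_0$, and let $b>\beta$. Call a dyadic cube of side $\rho$ *bad* if it meets $L_0$ and its center $\varepsilon'$ satisfies $\Delta(\varepsilon',2\rho)>\rho^b$.

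If $\varepsilon\in L_0$ and $\alpha(\varepsilon)\le\beta$, then $\Delta(\varepsilon,\rho)>\rho^b$ for arbitrarily small dyadic $\rho$. By (2.1), $\varepsilon$ lies in arbitrarily small bad cubes.

In a column of cubes parallel to $e$, take every fourth bad cube, with centers $\varepsilon'_1,\varepsilon'_2,\dots$ in increasing order. For small $\rho$,
$$\varepsilon'_1-2\rho e,\quad\varepsilon'_1+2\rho e,\quad\varepsilon'_2+2\rho e,\quad\dots$$
is a $\rho^b$-chain in $L$. Hence there are $O(\rho^{-(m-1)-db})$ bad cubes of side $\rho$ in total. Summing over dyadic scales gives $\dim\{\varepsilon\in L_0:\alpha(\varepsilon)\le\beta\}\le m-1+db$.

Let $b\downarrow\beta$ and exhaust $\operatorname{int}C$ by compact sets. For $\beta<1/d$ the resulting bound is less than $m$, so $\alpha\ge1/d$ almost everywhere. □

**Proposition 2.6.** *Let $U\subset\operatorname{int}C$ be nonempty and open. Suppose that for every large integer $k$ there is $\delta=\delta_k\in(0,1/k)$ such that each $\varepsilon\in U$ admits $t$ with*
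$$|t|<\delta^{d-1/k}\quad\text{and}\quad\Delta(\varepsilon+te,\delta^k)>\delta.\tag{2.2}$$
*Then* (Q$_d$) *holds on $U$.*

*Proof.* By (2.1), $\Delta(\varepsilon,2\delta_k^{d-1/k})>\delta_k$ for large $k$. Thus $\alpha\le1/d$ on $U$. Now fix a nondegenerate compact segment $I\subset U$ parallel to $e$.

Let $0<\beta\le1/d$ and $0<s<d\beta$, and put $R_k=\delta_k^{1/\beta}$. For large $k$ we have $\delta_k^k\le R_k$ and $\delta_k^{d-1/k}\le R_k^s$. So $I$ is covered by finitely many intervals of radius $R_k^s$ whose centers $\varepsilon'$ satisfy $\Delta(\varepsilon',R_k)>R_k^\beta$. By Lemma 2.3 and (2.1), the set of $\varepsilon\in I$ with $\Delta(\varepsilon,2R_k)>R_k^\beta$ infinitely often has infinite $\mathcal H^s$-measure. At these points $\alpha\le\beta$. Apply Lemma 2.4 and let $s\uparrow d\beta$.

Finally let $\beta=0$. For large $k$, any given nondegenerate subsegment of $I$ contains a nondegenerate compact segment on which $\Delta(\cdot,2\delta_k^k)>\delta_k$. A nested choice with $k\to\infty$ gives a point of $I$ where $\alpha=0$. Apply Lemma 2.4 with $s=0$. □

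The next two lemmas will bound the lengths of chains.

**Lemma 2.7.** *There is $c_n>0$ such that any bounded convex sets $A\subset A'\subset\mathbb R^n$ satisfy*
$$\operatorname{vol}(A'+B)-\operatorname{vol}(A+B)\ge c_n\min\{1,H(A,A')\}^{(n+1)/2}.$$

*Proof.* The case $A=\emptyset$ is clear. Otherwise let $0<\delta<\min\{1,H(A,A')\}$. There are $x\in A'$ and a unit vector $u$ with $\langle u,a-x\rangle\le-\delta$ for all $a\in A$. The cap $\{z\in x+B:\langle u,z-x\rangle>1-\delta\}$ lies in $A'+B$ and misses $A+B$. It contains an open circular cone of height $\delta$ and base radius $\sqrt\delta$. □

**Lemma 2.8.** *Let $n\ge2$ and $0<\delta\le1$. Let $x_j=(\xi_j,\zeta_j)\in\mathbb R^{n-1}\times\mathbb R$ be finitely many points with $|x_j|\le D$. Let $\psi_j$ be convex $\Lambda$-Lipschitz functions on $\mathbb R^{n-1}$ such that*

(i) *$\psi_j(\xi_j)\le\zeta_j$ for all $j$;*

(ii) *for all $i,j$, either $\psi_i\le\psi_j$ or $\psi_j\le\psi_i$.*

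*Write $i\prec j$ if $\psi_i(\xi_j)>\zeta_j+\delta$. Then $\prec$ is a strict partial order. Partition $\mathbb R^n$ into grid cubes $Q$ of side $\sqrt\delta$, and let $\nu(Q)$ be the largest size of a totally ordered set of indices whose points lie in $Q$. Then*
$$\sum_Q\nu(Q)^2\le c(n,D,\Lambda)\,\delta^{-(n+2)/2}.$$

*Proof.* By (i), $\prec$ is irreflexive. By (i) and (ii), $i\prec j$ implies $\psi_j\le\psi_i$, which gives transitivity. All constants below depend only on $n,D,\Lambda$.

In each occupied cube fix a totally ordered set of size $\nu(Q)$. Call its $\nu(Q)-1$ consecutive pairs $i\prec j$ the *links* of $Q$. For a link we have $\zeta_j+\delta<\psi_i(\xi_j)\le\zeta_i+\Lambda|\xi_i-\xi_j|$, so
$$\psi_i(\xi_j)=\zeta_j+O(\sqrt\delta).\tag{2.3}$$
Put $F_i(\xi)=\psi_i(\xi)+|\xi|^2/2$. For a link $i\prec j$, let $\ell$ be an affine function supporting $F_i$ at $\xi_j$, and set
$$G(v)=(F_i-\ell)(\xi_j+v),\qquad T=\{v:G(v)\le\delta\}.$$
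Since $|v|^2/2\le G(v)\le2\Lambda|v|+|v|^2/2$, the convex body $T$ contains the ball of radius $\delta/(2\Lambda+1)$ about the origin and lies in the ball of radius $\sqrt{2\delta}$.

*First we estimate $\operatorname{vol}T$ within one cube.* We have $F_j\le F_i$ and $F_j(\xi_j)<\ell(\xi_j)-\delta$. Hence, for $v\in T/4$,
$$F_j(\xi_j+v)\le\tfrac34F_j(\xi_j)+\tfrac14F_i(\xi_j+4v)\le\ell(\xi_j+v)-\tfrac\delta2\le F_i(\xi_j+v)-\tfrac\delta2.$$
Therefore the set
$$\{(\xi,\zeta):\xi\in\xi_j+T/4,\ \psi_i(\xi)-\delta/2<\zeta<\psi_i(\xi)\}$$
lies strictly between the graphs of $\psi_j$ and $\psi_i$. These sets are disjoint for different links of $Q$, and by (2.3) they lie within $O(\sqrt\delta)$ of $Q$. Comparing volumes gives
$$\sum_{\text{links of }Q}\operatorname{vol}T\le c\,\delta^{n/2-1}.\tag{2.4}$$

*Next we estimate the polar bodies $T^\circ$ over all cubes.* Attach to the link $i\prec j$ the affine functions
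$$a(\xi)=\ell(\xi)+\langle p,\xi-\xi_j\rangle-s,\qquad p\in\tfrac\delta2T^\circ,\quad\tfrac\delta2<s<\delta.$$
Their coefficient vectors form a set of volume $(\delta/2)^n\operatorname{vol}T^\circ$ in a fixed bounded subset of $\mathbb R^n$. Each such function satisfies
$$a\le F_i,\qquad a(\xi_j)>F_i(\xi_j)-\delta>F_j(\xi_j).\tag{2.5}$$
To check the first inequality, note that $\langle p,v\rangle<s$ for $v\in T$. If $v=\lambda v_0$ with $v_0\in\operatorname{bd}T$ and $\lambda>1$, then $G(v)\ge\lambda\delta\ge\langle p,v\rangle$.

By (2.5), a function $a$ is attached to at most one link of each cube. Suppose that it is attached to both $i\prec j$ and $i'\prec j'$, where $F_i\le F_{i'}$. The function $F_i-a$ is nonnegative, $1$-strongly convex, and less than $\delta$ at both $\xi_j$ and $\xi_{j'}$. Evaluating it at the midpoint gives $|\xi_j-\xi_{j'}|^2\le8\delta$. By (2.3) and (2.5),
$$\zeta_j=a(\xi_j)-|\xi_j|^2/2+O(\sqrt\delta),$$
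and likewise for $j'$. Thus $|x_j-x_{j'}|=O(\sqrt\delta)$. So each $a$ is attached to boundedly many links, and
$$\sum_{\text{all links}}\operatorname{vol}T^\circ\le c\,\delta^{-n}.\tag{2.6}$$

Finally, $\operatorname{vol}T\cdot\operatorname{vol}T^\circ$ is bounded below by a positive constant. Indeed, the product is invariant under invertible linear maps. By John's theorem we may assume that $T$ contains a unit ball and has diameter at most $2n$, and then $T^\circ\supset B/(2n)$. The Cauchy–Schwarz inequality and (2.4) now give, for each occupied cube,
$$(\nu(Q)-1)^2\le c\,\delta^{n/2-1}\sum_{\text{links of }Q}\operatorname{vol}T^\circ.$$
Sum over the $O(\delta^{-n/2})$ occupied cubes and use (2.6). □

Two of our examples are built from support functions; see [16] for their standard properties. Let $q\ge1$ and let $S$ be the unit sphere of $\mathbb R^q$. Fix $c_0\in(0,1)$ such that $t+w$ is a support function whenever $t\ge1$ and $\|w\|_{C^2(S)}\le c_0$.

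Let $\mathcal S_q^0$ consist of the continuous, piecewise affine maps $t\mapsto h_t$ from $[1,2]$ to $C^2(S)$ such that
$$h_1=1,\qquad h_2=2,\qquad\max_t\|h_t-t\|_{C^2}<c_0,\qquad\partial_th_t>\tfrac12\ \text{ on each piece}.$$
Let $\mathcal S_q$ be its closure in $C([1,2]\times S)$, a nonempty complete metric space. For $h\in\mathcal S_q$, set $h_t=t$ for $t\in[0,1]\cup[2,\infty)$. Let $A_h(t)$ be the compact convex set with support function $h_t$, and let
$$g_h(x)=\min\{t\ge0:x\in A_h(t)\}.$$
Then $\{g_h\le t\}=A_h(t)$ and $H(A_h(a),A_h(b))=\|h_b-h_a\|_\infty$.

**Lemma 2.9.** *For $h\in\mathcal S_q$, the function $g_h$ is $2$-Lipschitz. It is also strictly quasiconvex: $g_h(z)<\max\{g_h(x),g_h(x')\}$ whenever $z$ lies strictly between distinct points $x,x'$.*

*Proof.* For $0\le a<b$ we have $A_h(a)+\frac{b-a}2B\subset A_h(b)$, which gives the Lipschitz bound. Both $h_t$ and $2t-h_t$ are support functions, because this property passes to uniform limits. So $A_h(t)$ is a Minkowski summand of a ball, and hence strictly convex. By continuity of $h$, we have $g_h<t$ in its interior. □

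**Lemma 2.10.** *Let $h\in\mathcal S_q^0$. There is $\kappa>0$ such that for every large $N$ there is an integer $J\ge\kappa N^{(q-1)/2}$ with the following property. Put $a_i=1+i/N$, and choose any $t_{ij}\in(a_i,a_{i+1})$ for $0\le i<N$ and $1\le j\le J$. Then for every small $\rho>0$ there is $h'\in\mathcal S_q^0$ with*
$$\|h'-h\|_\infty\le\frac1{\kappa N},\qquad\max_{u\in S}\big(h'_{t_{ij}+\rho}(u)-h'_{t_{ij}-\rho}(u)\big)>\frac\kappa N\quad\text{for all }i,j.$$
*If $q=1$, we may take $J=1$, and the last inequality holds at $u=1$.*

*Proof.* Put $v_t=h_t-t/2$. There are $\mu,L>0$ such that $v_b-v_a\ge\mu(b-a)$ and $\|v_b-v_a\|_{C^2}\le L(b-a)$ for $1\le a<b\le2$.

There is $c_1>0$ such that, for each small $r>0$, the sphere has a smooth partition of unity $\chi_1,\dots,\chi_J$ with
$$J\ge c_1r^{1-q},\qquad\max\chi_j\ge c_1,\qquad\Big\|\sum_j\sigma_j\chi_j\Big\|_{C^2}\le\frac1{c_1r^2}\quad\text{for all }\sigma_j\in[0,1].$$
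To obtain it, normalize bump functions of radius $2r$ centered at a maximal $r$-separated set. For $q=1$, take $J=1$ and $\chi_1=1$. We use $r=M/\sqrt N$, with $M$ to be fixed below.

Let $\sigma_{ij}:[a_i,a_{i+1}]\to[0,1]$ be an increasing piecewise affine homeomorphism that gains at least $1/2$ on $[t_{ij}-\rho,t_{ij}+\rho]$. Define
$$h'_t=\frac t2+v_{a_i}+(v_{a_{i+1}}-v_{a_i})\sum_j\sigma_{ij}(t)\chi_j\qquad(a_i\le t\le a_{i+1}).$$
This map agrees with $h$ at each $a_i$, and its slopes exceed $1/2$. Furthermore,
$$\|h'_t-h_t\|_\infty\le L/N,\qquad\|h'_t-h_t\|_{C^2}\le L/N+c(q)L/M^2.$$
Fix $M$ large, depending on $h$. Then $h'\in\mathcal S_q^0$ for all large $N$. At a maximum point of $\chi_j$, the increment of $h'$ over $[t_{ij}-\rho,t_{ij}+\rho]$ is at least $c_1\mu/(2N)$. Any sufficiently small $\kappa$ therefore works. □

## 3 Main Results

We begin with the quasiconcavity of Definition 2.1. No continuity of $f$ is needed.

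**Theorem 3.1.** *Let $C\subset\mathbb R^m$ be a closed, solid, pointed convex cone, and let $f:K\times K\to\mathbb R^m$. Assume that*

(i) *$K\subset\mathbb R^n$ is nonempty, bounded and convex;*

(ii) *$f(\cdot,y)$ is $C$-quasiconcave for each $y\in K$.*

*Then* (P$_d$) *holds with $d=(n+1)/2$. Moreover, $\Delta(\varepsilon,r)=O(r^{2/(n+1)})$ as $r\to0$, for almost every $\varepsilon$.*

*Proof.* Each $\Omega(\varepsilon)$ is an intersection of convex sets. The function $V(\varepsilon)=\operatorname{vol}(\Omega(\varepsilon)+B)$ is bounded, and by Lemma 2.7 it gains at least $c_n\delta^d$ at each step of a $\delta$-chain with $\delta\le1$. Proposition 2.5 gives (P$_d$).

On each line parallel to $e$, the function $V$ is monotone and hence differentiable almost everywhere. At a point of differentiability,
$$c_n\min\{1,\Delta(\varepsilon,r)\}^d\le V(\varepsilon+re)-V(\varepsilon-re)=O(r).$$
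The set where the asserted estimate fails is
$$\bigcap_k\{\varepsilon:\Delta(\varepsilon,r)>kr^{1/d}\text{ for some }r\in(0,1/k)\}.$$
It is a $G_\delta$ set by (2.1), so it is null by Fubini's theorem. □

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, almost every $\varepsilon$ admits $c,r_0>0$ such that*
$$H(\Omega_{f'}(\varepsilon'),\Omega_f(\varepsilon))\le c\,\big(\|\varepsilon'-\varepsilon\|+\sup\|f'-f\|\big)^{2/(n+1)}$$
*for every bifunction $f'$ and every $\varepsilon'$ with $\|\varepsilon'-\varepsilon\|+\sup\|f'-f\|\le r_0$.*

*Proof.* Combine Theorem 3.1 with Proposition 2.2. □

**Remark 3.3.** Condition (ii) follows from the hypotheses of either lower semicontinuity theorem in [11]. For Theorem 3.11 there, use [11, Proposition 2.4]. Theorem 3.10 there assumes that the sets $\{x:f(x,y)\notin z-C\}$ are convex, which suffices because $z-\operatorname{int}C=\bigcup_{t>0}(z-te-C)$.

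The exponent cannot be improved, even for Lipschitz data satisfying all the assumptions of the continuity result [11, Corollary 3.12].

**Theorem 3.4.** *Let $K\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $C$ be as in Theorem 3.1. There is a Lipschitz, strictly quasiconvex $g:\mathbb R^n\to\mathbb R$ such that $f(x,y)=(g(y)-g(x))e$ satisfies the assumptions of Theorem 3.1 and has property* (Q$_d$) *with $d=(n+1)/2$.*

*Proof.* After a similarity, $K\supset2B$. For $k\ge2$, let $O_k$ be the set of $h\in\mathcal S_n$ for which there exist $\delta\in(0,1/k)$, $\rho\in(0,\delta^k)$ and a finite set $P\subset(1+\rho,2-\rho)$ such that

- every point of $[1,2]$ is at distance less than $\delta^{d-1/k}$ from $P$;
- $\|h_{a+\rho}-h_{a-\rho}\|_\infty>\delta$ for all $a\in P$.

This set is open. To see that it is dense, apply Lemma 2.10 to any $h\in\mathcal S_n^0$. Take the $t_{ij}$ to be the midpoints of the $NJ$ equal subintervals of $[1,2]$, and put $\delta=\kappa/N$. Their spacing is $1/(NJ)\le\kappa^{-1}N^{-d}$, which is less than $\delta^{d-1/k}$ for large $N$.

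By Baire's theorem there is $h\in\bigcap_kO_k$. Let $g=g_h$, which has the stated regularity by Lemma 2.9. Put $\varphi(z)=\min\{t:te-z\in C\}$. Then $\varphi(z+te)=\varphi(z)+t$, and $\varphi(z)<0$ exactly when $z\in-\operatorname{int}C$. It follows that $f(\cdot,y)$ is $C$-quasiconcave and that
$$\Omega(\varepsilon)=A_h(\varphi(\varepsilon))\qquad\text{when }1\le\varphi(\varepsilon)\le2.$$
Thus (2.2) holds on $U=\{\varepsilon\in\operatorname{int}C:1<\varphi(\varepsilon)<2\}$, with $t=a-\varphi(\varepsilon)$ for a nearest $a\in P$. Apply Proposition 2.6. □

We turn to two quasiconvex criteria. Here $\Omega(\varepsilon)$ need not be convex, and Lemma 2.8 takes the place of Lemma 2.7.

**Theorem 3.5.** *Let $n\ge2$, $C=\mathbb R^2_+$ and $f(x,y)=g(y)-g(x)$, where $g=(g_1,g_2)$. Assume that*

(i) *$K\subset\mathbb R^n$ is compact and convex with nonempty interior;*

(ii) *$g_1$ and $g_2$ are continuous and quasiconvex on $K$.*

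*Then* (P$_d$) *holds with $d=(n+2)/2$.*

*Proof.* Let $L\subset\operatorname{int}C$ be compact, and choose $\eta>0$ with $L\subset\eta e+C$. Given a $\delta$-chain $\varepsilon_0,\dots,\varepsilon_N$ in $L$, pick $x_j\in\Omega(\varepsilon_j)$ with $\operatorname{dist}(x_j,\Omega(\varepsilon_{j-1}))>\delta$. Put $A_{l,j}=\{y\in K:g_l(y)\le g_l(x_j)\}$. Since $A_{1,i}\cap A_{2,i}\subset\Omega(\varepsilon_i)$,
$$\operatorname{dist}(x_j,A_{1,i}\cap A_{2,i})>\delta\qquad(i<j).\tag{3.1}$$

By uniform continuity, there is a finite family of closed balls in $K$, of common radius $\rho$, such that for each $y\in K$ we have $\|g-g(y)\|<\eta$ on one of them. As $x_j\notin\Omega(\varepsilon_{j-1})$, some $y\in K$ satisfies $g_l(y)<g_l(x_j)-\eta$ for $l=1,2$. Hence one of the balls lies in $A_{1,j}\cap A_{2,j}$ and does not contain $x_j$.

Let $D=\operatorname{diam}K$. Classify the indices $j$ by this ball and, to accuracy $\rho/(2D)$, by the unit vector from $x_j$ toward its center. The number of classes is bounded independently of $\delta$ and the chain. So it suffices to bound the size of one class, and we may assume $\delta<\rho/2$. In suitable orthonormal coordinates, the common ball is $\rho B$ and the points $x_j=(\xi_j,\zeta_j)$ of the class satisfy
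$$|\xi_j|\le\rho/2,\qquad-D\le\zeta_j\le-\rho/2.$$

Put $\Lambda=2D/\rho$ and
$$\psi_{l,j}(\xi)=\min\{\zeta'+\Lambda|\xi-\xi'|:(\xi',\zeta')\in A_{l,j}\}.$$
For fixed $l$, the sets $A_{l,j}$ are convex and totally ordered by inclusion, and $x_j\in A_{l,j}$. So these functions satisfy the assumptions of Lemma 2.8. Let $\prec_l$ and $\nu_l$ be the corresponding order and counting function.

We claim that $i<j$ implies $i\prec_1j$ or $i\prec_2j$. Put $p=(\xi_j,\zeta_j+\delta)$. If $i\not\prec_lj$, then $p=a+s(v,1)$ for some $a\in A_{l,i}$, $s\ge0$ and $|v|\le1/\Lambda$. The point $p+|\zeta_j+\delta|(v,1)$ has last coordinate zero and norm at most $\rho/2+D/\Lambda=\rho$, so it belongs to $A_{l,i}$. By convexity, $p\in A_{l,i}$. This cannot happen for both values of $l$, by (3.1). The claim follows.

For $x_j$ in a grid cube $Q$, let $r_l(j)$ be the largest size of a $\prec_l$-increasing sequence in $Q$ that ends at $j$. By the claim, distinct indices have distinct pairs $(r_1(j),r_2(j))$. Thus $Q$ contains at most $\nu_1(Q)\nu_2(Q)$ points of the class. By Lemma 2.8, the size of the class is at most
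$$\sum_Q\nu_1(Q)\nu_2(Q)\le\Big(\sum_Q\nu_1(Q)^2\Big)^{1/2}\Big(\sum_Q\nu_2(Q)^2\Big)^{1/2}\le c\,\delta^{-(n+2)/2}.$$
Proposition 2.5 completes the proof. □

**Theorem 3.6.** *For every $n\ge2$ there are $K$ and Lipschitz functions $g_1,g_2$ satisfying the assumptions of Theorem 3.5 for which* (Q$_d$) *holds with $d=(n+2)/2$.*

*Proof.* For $k\ge2$, let $O_k$ be the set of $(h,\tilde h)\in\mathcal S_{n-1}\times\mathcal S_1$ for which there exist $\delta\in(0,1/k)$, $\rho\in(0,\delta^k)$ and a finite set $P\subset(1+\rho,2-\rho)^2$ such that

- every point of $[2.6,2.8]$ is at distance less than $\delta^{d-1/k}$ from $\{a+b:(a,b)\in P\}$;
- $\|h_{a+\rho}-h_{a-\rho}\|_\infty>\delta$ and $\tilde h_{b+\rho}(1)-\tilde h_{b-\rho}(1)>\delta$ for all $(a,b)\in P$.

This set is open. For density, apply Lemma 2.10 to $h\in\mathcal S_{n-1}^0$ and $\tilde h\in\mathcal S_1^0$, with a common $\kappa$ and a large even $N$. Let $J$ be the integer for $h$, and put $\eta=1/(NJ)$ and $\delta=\kappa/N$. For $h$, choose the points $a=1+(l+\frac12)\eta$ with $0\le l<NJ$. For $\tilde h$, choose
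$$b_i=1+\frac iN+\frac{(2i+1)\eta}N\qquad(0\le i<N/2),$$
and arbitrary points in the remaining intervals. The $b_i$ lie in $(1,1.5)$ and are equally spaced modulo $\eta$, with spacing $2\eta/N$. So every point of $[2.6,2.8]$ is within $\eta/N\le\kappa^{-1}N^{-d}$ of some $a+b_i$. Taking $N$ large proves density.

Choose $(h,\tilde h)\in\bigcap_kO_k$. Let $\theta:\mathbb R\to\mathbb R$ be the inverse of $t\mapsto\tilde h_t(1)$ on $[1,2]$, and the identity elsewhere. Define
$$K=\{(\xi,\zeta)\in\mathbb R^{n-1}\times\mathbb R:|\xi|\le2,\ |\zeta|\le2,\ \xi^1+\zeta\ge-1\},$$
where $\xi^1$ is the first coordinate of $\xi$. Set $g_1(\xi,\zeta)=g_h(\xi)$ and $g_2(\xi,\zeta)=\theta(\zeta)$. Both criteria are Lipschitz and quasiconvex.

We have $g_1+g_2\ge-1$ on $K$. This is clear if $|\xi|\ge1$ or $\zeta\ge1$, and otherwise $g_1+g_2=|\xi|+\zeta$. Also, for $0\le s\le1$, the point $y_s=(s,0,\dots,0,-1-s)$ lies in $K$ and has $g(y_s)=(s,-1-s)$.

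Suppose that $\varepsilon=(\varepsilon^1,\varepsilon^2)$ satisfies $\varepsilon^1<1$ and $\varepsilon^2<3$, and that $x\in K$ satisfies $g_1(x)>1$ and $g_2(x)>1$. Then
$$x\in\Omega(\varepsilon)\iff g_1(x)+g_2(x)\le\varepsilon^1+\varepsilon^2-1.\tag{3.2}$$
Indeed, the inequality is sufficient because $g_1+g_2\ge-1$ on $K$. If it fails, the interval $(\varepsilon^2-1-g_2(x),\,g_1(x)-\varepsilon^1)$ contains some $s\in[0,1]$, and then $f(x,y_s)+\varepsilon\in-\operatorname{int}C$.

Let $\varepsilon\in U=(0.8,0.9)\times(2.8,2.9)$, let $k$ be large, and take $\delta,\rho,P$ from the definition of $O_k$. There are $(a,b)\in P$ and $t$ with $|t|<\delta^{d-1/k}$ such that $\varepsilon^1+\varepsilon^2+2t-1=a+b$. Choose $\xi\in A_h(a+\rho)$ at distance greater than $\delta$ from $A_h(a-\rho)$, and let $x=(\xi,\tilde h_{b+\rho}(1))\in K$.

Then $g_1(x)+g_2(x)\le a+b+2\rho$. On $K\cap(x+\delta B)$ we have $g_1>a-\rho>1$ and $g_2>b-\rho>1$. By (3.2), $x\in\Omega(\varepsilon+(t+\rho)e)$, while $x+\delta B$ misses the compact set $\Omega(\varepsilon+(t-\rho)e)$. This gives (2.2), and Proposition 2.6 applies. □

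Our last theorem shows that, for general bifunctions with two components, the usual quasiconcavity guarantees no better exponent than boundedness of $K$ alone.

**Theorem 3.7.** (a) *Every bifunction on a nonempty bounded set $K\subset\mathbb R^n$ satisfies* (P$_n$).

(b) *Let $n\ge2$, $K=[0,1]^n$ and $C=\mathbb R^2_+$. There is a continuous $f:K\times K\to\mathbb R^2$ satisfying* (Q$_n$) *and the following conditions:*

(i) *both components of $f(\cdot,y)$ are quasiconcave for each $y\in K$;*

(ii) *$f(x,x)\notin-\operatorname{int}C$ for each $x\in K$;*

(iii) *$\Omega(\varepsilon)\ne\emptyset$ for each $\varepsilon\in C$.*

*Proof.* (a) Along a $\delta$-chain, pick $x_j\in\Omega(\varepsilon_j)$ at distance greater than $\delta$ from $\Omega(\varepsilon_{j-1})$. These points are $\delta$-separated, so there are $O(\delta^{-n})$ of them. Apply Proposition 2.5.

(b) We first construct generations of disjoint closed cubes. Generation $k$ has $M_k$ cubes of side $\rho_k$, matched bijectively with the $M_k$ equal closed subintervals of $[0,1]$. Generation $0$ consists of $K$.

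Given generation $k-1$, divide each cube into $b_k^n$ equal cubes of side $4\delta_k=\rho_{k-1}/b_k$, and match them with the $b_k^n$ equal parts of its interval. Since $1/M_k=(4\delta_k/\rho_{k-1})^n/M_{k-1}$, a large integer $b_k\ge2$ ensures that
$$\delta_k<1/k,\qquad1/M_k<\delta_k^{n-1/k}.$$
Shrink each new cube about its center to side $\rho_k\le\delta_k/(2\sqrt n)$. Distinct cubes of generation $k$ are then at distance at least $3\delta_k$. Take $\rho_k$ so small that, whenever $|w|\ge\delta_k/2$, the unit vectors $u$ with $|\langle u,w\rangle|\le(\sqrt n+1)\rho_k$ have normalized measure less than $2^{-k}/M_k$.

Let $E$ be the set of points lying in a cube of every generation. The matching defines a continuous $v:E\to[0,1]$ that maps the part of $E$ in each cube onto the interval of that cube.

Fix $x\in K$. Discard the directions described above for every $k\ge1$ and every vector $w$ of length at least $\delta_k/2$ from $x$ to a center of generation $k$. Their total measure is less than $1$. Any remaining unit vector $u_x$ satisfies
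$$|\langle u_x,z-x\rangle|\ge\rho_k\qquad\text{whenever }k\ge1,\ z\in E,\ |z-x|\ge\delta_k.\tag{3.3}$$

Let $\mu$ be continuous and increasing on $[0,\infty)$, with $\mu(0)=0$ and $\mu(\rho_k)=1/M_{k-1}$ for $k\ge1$. On the parameter space $Y=S^{n-1}\times[-\sqrt n,\sqrt n]\times[0,1]$, define for $p=(u,c,\lambda)$
$$\tau(u,c)=\min\Big\{1,\ \min_{z\in E}\big[v(z)+\mu(|\langle u,z\rangle-c|)\big]\Big\},$$
$$F(x,p)=\Big(\mu\big((\langle u,x\rangle-c)^+\big)-\lambda\tau(u,c),\ \ \mu\big((c-\langle u,x\rangle)^+\big)-(1-\lambda)\tau(u,c)\Big).$$
By the Hahn–Mazurkiewicz theorem, there is a continuous $\pi:[0,1]\to Y$ that maps each of $[0,\frac14]$ and $[\frac34,1]$ onto $Y$. With $y^1$ the first coordinate of $y$, set
$$f(x,y)=F(x,\pi(y^1))+\sigma(y)e,\qquad\sigma(y)=\Big(-\max_{l=1,2}F_l(y,\pi(y^1))\Big)^+.$$
Each component of $f(\cdot,y)$ is a monotone function of an affine function, so (i) holds. The term $\sigma$ ensures (ii). For $z\in E$, the components of $f(z,y)$ have sum at least $-v(z)$. Therefore
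$$z\in E,\quad v(z)\le\varepsilon^1+\varepsilon^2\quad\Longrightarrow\quad z\in\Omega(\varepsilon).\tag{3.4}$$
Since $\min v=0$, this proves (iii).

Every $p=(u,c,\lambda)\in Y$ equals $\pi(y^1)$ for some $y$ with $\sigma(y)=0$. Indeed, $\{y\in K:\pi(y^1)=p\}$ contains two slices of $K$ at distance at least $1/2$, so $\langle u,\cdot\rangle$ varies on it by at least $1/2$. Hence some $y$ in this set has $|\langle u,y\rangle-c|\ge1/4\ge\rho_1$. As $\mu(\rho_1)=1\ge\tau$, one component of $F(y,p)$ is nonnegative. Taking $c=\langle u,x\rangle$ and $\lambda=\varepsilon^1/(\varepsilon^1+\varepsilon^2)$, we deduce that for $\varepsilon\in\operatorname{int}C$ and any unit vector $u$,
$$\tau(u,\langle u,x\rangle)>\varepsilon^1+\varepsilon^2\quad\Longrightarrow\quad x\notin\Omega(\varepsilon).\tag{3.5}$$

Now let $a$ be the left endpoint of an interval of generation $k$, and choose $z_0\in E$ in its cube with $v(z_0)=a$. We claim that
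$$\tau(u_x,\langle u_x,x\rangle)\ge a\qquad\text{for all }x\in K\cap(z_0+\delta_kB).$$
If $z\in E$ lies in the same cube of generation $k$ as $z_0$, then $v(z)\ge a$. Otherwise, let $j\le k$ be the first generation that separates $z$ from $z_0$. Then $v(z)\ge a-1/M_{j-1}$ and $|z-x|\ge3\delta_j-\delta_k\ge\delta_j$. By (3.3), $\mu(|\langle u_x,z-x\rangle|)\ge1/M_{j-1}$. This proves the claim.

Let $\varepsilon\in U=(\frac14,\frac13)^2$, and let $k$ be large. Choose $t$ with $|t|\le1/M_k$ such that $\varepsilon^1+\varepsilon^2+2t$ is such an endpoint $a$. By (3.4), $z_0\in\Omega(\varepsilon+(t+\delta_k^k)e)$. By the claim and (3.5), $z_0+\delta_kB$ misses the compact set $\Omega(\varepsilon+(t-\delta_k^k)e)$. So (2.2) holds with $d=n$, and Proposition 2.6 gives (Q$_n$). □

**Remark 3.8.** By Proposition 2.2, the estimate of Corollary 3.2 holds at almost every $\varepsilon\in\operatorname{int}C$ with any positive exponent below $2/(n+2)$ in the setting of Theorem 3.5, and with any positive exponent below $1/n$ in general. The proof of Theorem 3.5 uses the number of criteria in its final Cauchy–Schwarz step. We have not determined the sharp exponent for three or more quasiconvex criteria in general dimension.
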